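# Doubly Robust Estimation of Multi-Label Noise Transition Matrices: Minimax Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction in noisy multi-label learning needs one transition matrix per class. Li et al. estimate this matrix from label correlations in a selected sample. Their error bound treats the selected labels as clean, and it contains a term linear in the sampling bias $\Delta$ that does not shrink with more data. A recent estimator based on selective classification has instead a term linear in the impurity $\epsilon$ of the selected region. In this paper, we show that the two errors can be made to multiply. We first prove that the matrix is identifiable if the selection is either pure or unbiased. In general it is determined up to order $\epsilon\Delta/\gamma$, where $\gamma$ measures the strongest label correlation. We then give a counting estimator with a non-asymptotic error bound of this product form, which also tolerates some arbitrarily biased labels. When the selected labels are clean and both flip rates are positive, the bias term disappears. Finally, we prove matching minimax lower bounds. They also show that a previously claimed gain of $1/\sqrt R$ from using $R$ correlated labels does not hold in general.

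## 1 Introduction

An instance often carries several labels, and an annotator can wrongly add or omit each of them. Under class-dependent noise, the errors for one class are described by a $2\times2$ *transition matrix* $T$. If $T$ is known, a corrected loss yields a statistically consistent classifier [2]–[4]. The difficulty is to estimate $T$ from noisy data.

One line of work looks for instances whose clean label is almost certain, and reads off the flip rates there [3]–[6]. Its most recent finite-sample analysis is due to de Juan et al. [7], who count noisy labels in a region chosen by a selective classifier. The sampling error is parametric, but the bias is proportional to the *impurity* $\epsilon$, the fraction of the region that belongs to the wrong class.

Li et al. [1] use *label correlations* instead. They select small-loss examples, regard their labels as clean, and compare co-occurrence frequencies in the selected set with those in the whole sample. Their main bound [1, Theorem 5] states that, with probability $1-\delta$,

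$$
\|\hat T-T\|_1\le 8C\Delta+4C\sqrt{\Big(\frac{3}{4n}+\frac1{2\lambda_1n}\Big)\frac{2}{R\delta}},\tag{1}
$$

where the last term may be replaced by a Bernstein-type variant. Here $n$ is the sample size, $\lambda_1$ is the fraction of selected positives, and $R$ is the number of other labels used. The *sampling bias* $\Delta$ measures how much selection distorts the frequencies of those labels. The constant $C$ bounds certain derivatives and is large if any one of the $R$ correlations is weak. The proof uses a first-order approximation and assumes that the aggregate of the $R$ estimates is at least as accurate as their mean.

Thus each approach pays in full for one defect of the selection. We show that it suffices to pay for the product of the two defects. Consider the images that a network marks as "boat". If all of them contained boats, errors in the tag "boat" would be unrelated to the tag "water". Any covariance between the two tags *inside this region* is therefore caused by images without boats, and it measures how many there are. Sampling bias makes a relative error in this measurement, and the quantity being measured is only of size $\epsilon$.

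Let $m$ be the expected number of examples in the smaller selected region, and let $\xi=\sqrt{\log(1/\delta)/m}$. Let $\gamma$ be the largest difference in the frequency of another label between the two regions. Once $m\gamma^2\gtrsim\log R$, our estimator satisfies

$$
\|\hat T-T\|_1\lesssim \xi+\epsilon\min\Big\{1,\frac\Delta\gamma\Big\}+\min\Big\{\epsilon,\frac\xi\gamma\Big\},\tag{2}
$$

and no estimator does better in the minimax sense. An upper bound on $\Delta$ is needed as input only when $\Delta>\gamma$.

### 1.1 Contributions

- We bound the identification error by the product of impurity and sampling bias, with a sharp constant (Theorems 1 and 2).
- We prove a finite-sample bound without linearization or an aggregation assumption (Theorem 3). It needs neither clean nor unbiased selection, and it allows $s$ labels to be arbitrarily biased if $2s+1$ are informative.
- In the setting of [1], we remove the term $8C\Delta$ when both flip rates are positive. For every noise type, we replace the weakest correlation by the strongest (Corollary 1).
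- We show that (2) is minimax optimal, that the condition $m\gamma^2\gtrsim\log R$ is necessary, and that the factor $1/\sqrt R$ in (1) cannot hold in general (Theorem 4).

### 1.2 Organization

Section 2 describes the problem. Section 3 studies identifiability and presents the estimator. Section 4 gives the upper and lower bounds, and Section 5 concludes. The proofs and the limitations are in the appendices.

## 2 Problem Setting

We write $(x)_+=\max(x,0)$. The norm $\|\cdot\|_1$ is entrywise, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

**Preliminaries.** An instance $X\in\mathcal X$ has clean labels $Y\in\{0,1\}^q$ and noisy labels $\bar Y\in\{0,1\}^q$. We observe $n$ independent copies of $(X,\bar Y)$, with $n$ even. Fix a class $j$ with $0<\mathbb P(Y^j=1)<1$. The noisy labels $W_1,\dots,W_R$ of $R$ other classes are called *partners*. Their dependence on one another is unrestricted.

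**Noise transition matrix.** Let $T_{ik}=\mathbb P(\bar Y^j=k\mid Y^j=i)$, with flip rates $\rho_-=T_{01}$ and $\rho_+=T_{10}$. Throughout, we use the noise model of [1].

**Assumption 1.** Given $Y^j$, the label $\bar Y^j$ is independent of $(X,W_1,\dots,W_R)$. Moreover, $\kappa:=1-\rho_--\rho_+>0$.

**Sample selection.** A small-loss rule keeps an example according to its instance and its noisy label. It is therefore described by two sets $S_0,S_1\subseteq\mathcal X$: the example is kept when $X\in S_{\bar Y^j}$. We take the rule to be fixed, for example by a warm-up on separate data. We identify $S_k$ with the event $\{X\in S_k\}$ and write

$$E_k=\{X\in S_k,\ \bar Y^j=k\}.$$

The selection is *clean* if $\mathbb P(Y^j=k\mid E_k)=1$ for $k=0,1$. Li et al. count on $E_k$. We also use the examples in $S_k$ that the rule discards.

**Transition matrix estimation.** Under exact conditional independence, two imperfect measurements in two populations identify their error rates. This is the classical result of Hui and Walter [8]; see [9] for an instrumental-variable version. Hirose et al. [10] prove asymptotic normality for a quadratic moment equation of this kind. Hanada and Futami [11] take score groups as the two populations and obtain root-$n$ rates. These guarantees correspond to $\Delta=0$. The bias caused by dependent errors was studied in [12], [13].

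Our estimating equation is a monotone modification of the Hui–Walter equation. We borrow the aim of a product-form bias from doubly robust estimation [14], a tolerance for approximate validity from [15], and median aggregation from [16]. To our knowledge, the finite-sample product bound and its minimax optimality are new.

## 3 Estimating Transition Matrices with Selected Regions and Label Correlations

We first determine how accurately the noisy distribution identifies $T$ (Section 3.1), and then turn the answer into an estimator (Section 3.2).

### 3.1 Identifiability of Transition Matrix

We treat one row $k\in\{0,1\}$ at a time. Put

$$V=\mathbb I[Y^j=k],\qquad Z=\mathbb I[\bar Y^j=k],\qquad t=T_{kk}.$$

A *region* is an event determined by $X$. For an event $F$, let $\pi_F=\mathbb P(V=1\mid F)$.

**Definition 1 (Admissible pair).** A pair $(A,B)$ of events of positive probability is *admissible* if $A$ is a region with $\pi_A>0$ and one of the following holds:

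- **Type I:** $B$ is a region with $\pi_B<\pi_A$.
- **Type II:** $B$ is determined by $(X,\bar Y)$, and $Z=0$ on $B$.

Our main choice is the type I pair $(S_k,S_{1-k})$. The type II pair $(\mathcal X,E_{1-k})$ covers the setting of [1].

The following quantities are observable:

$$
\begin{gathered}
a=\mathbb E[Z\mid A],\qquad g=a-\mathbb E[Z\mid B],\qquad \Gamma_r=\mathbb E[W_r\mid A]-\mathbb E[W_r\mid B],\\
c_{A,r}=\operatorname{Cov}(Z,W_r\mid A),\qquad c_{B,r}=\operatorname{Cov}(Z,W_r\mid B).
\end{gathered}
$$

Two quantities are not observable. The first is the *impurity* $\epsilon=1-\pi_A$. The second is the *sampling bias* of partner $r$,

$$
\Delta_r=\begin{cases}\max_{y\in\{0,1\}}\big|\mathbb E[W_r\mid A,V=y]-\mathbb E[W_r\mid B,V=y]\big|&\text{(type I)},\\[2pt] \big|\mathbb E[W_r\mid A,V=0]-\mathbb E[W_r\mid B]\big|&\text{(type II)}.\end{cases}
$$

A difference is read as zero if one of its conditioning events is null.

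#### 3.1.1 Assumptions

Fix an integer $s\ge0$ with $K:=2s+1\le R$.

**Assumption 2.** We have $\Delta_r\le\Delta$ for all but at most $s$ partners.

**Remark 1.** Suppose that on each non-null cell $\{X\in S_i,\ Y^j=y\}$, the mean of $W_r$ is within $\Delta'$ of $\mathbb E[W_r\mid Y^j=y]$. Then $\Delta_r\le2\Delta'$ for the pair $(S_k,S_{1-k})$. Assumption 3 of [1] is this condition for the cells with $y=i$, imposed on every partner. If selection is clean and both flip rates are positive, the other cells are null (Appendix D).

**Assumption 3.** At least $K$ partners have $|\Gamma_r|\ge\gamma$, where $\gamma\ge0$.

**Remark 2.** For $s=0$, one informative partner is enough. The estimator is not told which one it is, or the value of $\gamma$.

#### 3.1.2 Theoretical results

Plain counting on $A$ estimates $a$. By Assumption 1, its bias is exactly

$$d:=t-a=\kappa\epsilon .$$

To recover $d$, take a partner with $\Gamma_r\neq0$ and let $\sigma_r$ be the sign of $\Gamma_r$. Let $d_r$ be the unique $x\ge0$ such that

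$$
|\Gamma_r|\,x+(\sigma_rc_{B,r})_+\frac{x}{x+g}=(\sigma_rc_{A,r})_+ .\tag{3}
$$

We show in Appendix A that $g>0$, so the left side increases from $0$ to $\infty$.

**Theorem 1.** *For every admissible pair and every partner with $\Gamma_r\ne0$,*

$$
|a+d_r-t|\le\frac{\kappa\,\epsilon\,\Delta_r}{|\Gamma_r|}.
$$

*In particular, the same function of the noisy distribution equals $t$ if $\epsilon=0$ or if $\Delta_r=0$.*

**Remark 3.** For the pair $(\mathcal X,E_{1-k})$ we have $c_{B,r}=0$. Without the positive part, (3) then gives $a+c_{A,r}/\Gamma_r$, which is the single-partner estimate of [1]. That estimator thus works in a region of impurity $\mathbb P(Y^j\ne k)$, which is close to one for the positive row of a rare class. This explains why its bias is linear in $\Delta$.

The next result shows that neither the constant in Theorem 1 nor the number $2s+1$ can be improved.

**Theorem 2.** *Let $S_0,S_1$ be disjoint and nonempty, and let $k=1$, $(A,B)=(S_1,S_0)$ and $0<\gamma\le1/4$.*

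*(i) Let $0\le\Delta\le1/2$ and $0<d\le\gamma/(16(\gamma+\Delta))$. There are two models with the same law of $(X,\bar Y)$ and with $\Gamma_r=\gamma$ for all $r$. The first has $\Delta_r=0$. The second has $\Delta_r=\Delta$ and $\kappa\epsilon=d$. Their values of $t$ differ by exactly $d\Delta/\gamma$.*

*(ii) With only $R=2s\ge2$ partners, $t$ is not identifiable, even if all of them have $\Gamma_r=\gamma$ and $s$ of them have $\Delta_r=0$.*

By part (i), a rule that is exact under unbiased selection must incur the error in Theorem 1. When $\Delta>\gamma$, that error exceeds the bias of plain counting. To be safe in this regime a rule has to be told about $\Delta$, which motivates the tolerance $D$ below. Theorems 1 and 2 are proved in Appendices A and B.

### 3.2 The Proposed Estimator

The estimator has two stages. The first finds the strongest partners. The second solves a conservative empirical version of (3) for each of them and takes the median. Put

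$$\ell=\log(20K/\delta),\qquad L=\log(20R/\delta).$$

> **Algorithm 1. Doubly robust estimation of $t=T_{kk}$.**
>
> **Input:** the sample, a pair $(A,B)$, the integer $s$, a tolerance $D\ge0$, and $\delta\in(0,1)$.
>
> **Stage 1: Partner screening**
>
> 1. Split the sample into halves. Let $N$ be the smallest number of examples that $A$ or $B$ has in either half. If $N=0$, return $1$. Set $u=\sqrt{L/(2N)}$ and $v=\sqrt{\ell/(2N)}$.
> 2. On the first half, compute the empirical gaps $\tilde\Gamma_r$ and their signs $\tilde\sigma_r$. Let $\mathcal K$ index the $K$ largest values of $|\tilde\Gamma_r|$.
>
> **Stage 2: Counting and correction**
>
> 3. On the second half, compute the plug-in estimates $\hat a$, $\hat g$, and $\hat\Gamma_r,\hat c_{A,r},\hat c_{B,r}$ for $r\in\mathcal K$.
> 4. If $\min_{r\in\mathcal K}|\tilde\Gamma_r|<6u$, return $\hat t=\hat a$.
> 5. For $r\in\mathcal K$, let $\hat d_r$ be the unique $x\ge0$ with
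> $$(|\hat\Gamma_r|+2v+D)\,x+(\tilde\sigma_r\hat c_{B,r})_+\frac{x}{x+\max(\hat g,v)}=(\tilde\sigma_r\hat c_{A,r}-8v)_+ .\tag{4}$$
> 6. Return $\hat t=\min\{1,\ \hat a+\operatorname{median}_{r\in\mathcal K}\hat d_r\}$.

**Implementation.** Running the algorithm for $k=0,1$ gives the diagonal of $\hat T$, and the rows are completed to sum to one. Equation (4) reduces to a quadratic, so the main cost is $O(nR)$ operations for counting. The default tolerance is $D=0$.

## 4 Theoretical Analyses

We give an error bound for Algorithm 1 (Section 4.1) and then show that it is optimal (Section 4.2).

### 4.1 Estimation Error Bound

Suppose $\mathbb P(A),\mathbb P(B)\ge\lambda$, and put $m=n\lambda$ and $\eta=\sqrt{2\ell/m}$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 3.** *Let $(A,B)$ be admissible, let Assumptions 1–3 hold, and let $m\ge16\ell$. With probability at least $1-\delta$,*

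$$
-\eta-\kappa\epsilon\ \le\ \hat t-t\ \le\ \eta+\frac{2\kappa\epsilon(\Delta-D)_+}{\gamma+D}.\tag{5}
$$

*If also $m\gamma^2\ge128L$, then on the same event*

$$
t-\hat t\le\eta+\frac{2\kappa\epsilon(\Delta+D)+40\eta}{\gamma+D}.\tag{6}
$$

The proof is in Appendix C. When $m\gamma^2\ge128L$, the two natural tolerances give

$$
D=0:\qquad|\hat t-t|\le\eta+\frac{2\kappa\epsilon\Delta}{\gamma}+\min\Big\{\kappa\epsilon,\frac{40\eta}\gamma\Big\},\tag{7}
$$

$$
D=\Delta:\qquad|\hat t-t|\le\eta+\min\Big\{\kappa\epsilon,\ \frac{4\kappa\epsilon\Delta+40\eta}{\gamma+\Delta}\Big\}.\tag{8}
$$

**Remark 4.** First, the choice $D=0$ uses no knowledge of $\epsilon$, $\Delta$ or $\gamma$. With $\delta=1/n$, it is consistent if $\epsilon=0$, and also if $\Delta=0<\gamma$. Second, for $D\ge\Delta$, (5) gives $|\hat t-t|\le\eta+\kappa\epsilon$ at every $\gamma$. This is the order of the counting bound of [7, Theorem 1] for the same region. Bound (8) reduces its bias by a factor of order $\Delta/\gamma$ when $\Delta<\gamma$. Third, the proof uses only Assumption 1 and $W_r\in[0,1]$ about the form of a partner. A fixed vote of several labels may therefore serve as a partner, with its own $\Gamma_r$ and $\Delta_r$.

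We now specialize to the setting of [1].

**Corollary 1.** *Let $s=0$, $\lambda=\min_k\mathbb P(E_k)$ and $m\ge16\ell$.*

*(a) Suppose that selection is clean and $\rho_-,\rho_+>0$. Use the pairs $(S_k,S_{1-k})$ and any $D\ge0$. Whatever the sampling bias and the label correlations are, with probability at least $1-2\delta$,*

$$\|\hat T-T\|_1\le4\sqrt{\frac{2\log(20/\delta)}{n\lambda}}.$$

*(b) Suppose only that $|\mathbb E[W_r\mid E_k]-\mathbb E[W_r\mid Y^j=k]|\le\Delta$ for all $r$ and $k$. Put $G_{r,k}=|\mathbb EW_r-\mathbb E[W_r\mid E_k]|$ and $\gamma=\min_k\max_rG_{r,k}$, and suppose $m\gamma^2\ge128L$. Use the pairs $(\mathcal X,E_{1-k})$ and $D=0$. With probability at least $1-2\delta$,*

$$\|\hat T-T\|_1\le4\eta+\frac{4\Delta+160\eta}{\gamma}.$$

*The constant in (1) satisfies $3C\ge1/G_{r,k}$ for every $r$ and $k$.*

The proof is in Appendix D.

**Remark 5.** Part (a) removes both $\Delta$ and $C$ from (1). The reason is that clean selection under two-sided noise forces $S_0$ and $S_1$ to be anchor sets. Algorithm 1 benefits from this without being told, and it keeps the guarantee (7) when selection is not clean. Part (b) also covers missing labels and partial labels. It shows that the strongest partner determines the error, whereas $C$ is at least of the order of the inverse of the weakest gap.

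### 4.2 Minimax Optimality

Fix disjoint nonempty sets $S_0,S_1$ and parameters

$$0<\lambda\le\tfrac12,\quad 0\le\epsilon\le\tfrac14,\quad 0<\gamma\le\tfrac14,\quad \Delta\ge0,\quad 0<\delta\le\tfrac1{20}.$$

Let $\mathcal P$ consist of all models satisfying Assumption 1 such that, for $k=0,1$ and the pair $(S_k,S_{1-k})$,

$$
\mathbb P(S_k)\ge\lambda,\qquad\mathbb P(Y^j\ne k\mid S_k)\le\epsilon,\qquad\max_r|\Gamma_r|\ge\gamma,\qquad\max_r\Delta_r\le\Delta .
$$

Let $\mathfrak R$ be the infimum of all $z$ for which some estimator satisfies $\mathbb P(\|\hat T-T\|_1>z)\le\delta$ throughout $\mathcal P$. With $m=n\lambda$ and $\xi=\sqrt{\log(1/\delta)/m}$, define

$$
\psi=\min\{1,\xi\}+\epsilon\min\Big\{1,\frac\Delta\gamma\Big\}+\min\Big\{\epsilon,\frac\xi\gamma\Big\}.
$$

**Theorem 4.**

*(a) For every $R$, we have $\mathfrak R\gtrsim\psi$. This remains true if all $R$ partners are required to have $\Gamma_r=\gamma$ for $k=1$.*

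*(b) If $m\gamma^2\ge256\log R$, then $\mathfrak R\asymp\psi$. Algorithm 1 attains this rate with $s=0$ and $D=\Delta$, and also with $D=0$ when $\Delta\le\gamma$.*

*(c) If $m\gamma^2\le\frac1{10}\log R$, then $\mathfrak R\asymp\min\{1,\xi\}+\epsilon$.*

The proof is in Appendix E.

**Remark 6.** The theorem determines the sample complexity up to constants. Let a target error $z$ lie below a small multiple of $\epsilon$ and above a large multiple of $\epsilon\Delta/\gamma$. The necessary and sufficient sample size is

$$
n\asymp\frac1{\lambda\gamma^2}\Big(\frac{\log(1/\delta)}{z^2}+\log R\Big).
$$

**Remark 7.** The term $\min\{1,\xi\}$ is proved with clean, unbiased selection and $R$ identical partners. The $R$ estimates of [1] then coincide, so its aggregation assumption holds. The constant $C$, evaluated at the population probabilities as in that proof, is finite and does not depend on $R$. Bound (1) would therefore tend to zero as $R\to\infty$ with $n$ fixed, which the lower bound excludes. The argument in [1] treats the $R$ estimates as independent, although they come from one sample. So the absence of $1/\sqrt R$ from Theorem 3 is unavoidable.

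## 5 Conclusion

We studied transition matrix estimation from a selection that may be both impure and biased. Label correlations inside the selected regions correct the impurity, and the remaining bias is the product of the two defects. The resulting estimator needs only frequency counts and quadratic equations. It removes the bias term of the earlier bound under clean selection and two-sided noise, and it attains the minimax rate.

## Appendix A: Proof of Theorem 1

Fix a partner and drop the index $r$, except in $\Delta_r$. Write $w_F=\mathbb E[W\mid F]$ and $\mu_{F,y}=\mathbb E[W\mid F,V=y]$. For type II, set $\mu_{B,0}:=w_B$. If $\pi_A=1$, set $\mu_{A,0}:=\mu_{B,0}$. Then $\theta:=\mu_{A,0}-\mu_{B,0}$ satisfies $|\theta|\le\Delta_r$.

**Lemma 1.** *For an admissible pair, $g>0$, $|c_B|\le d+g$, and*

$$
c_A=\Gamma d+c_B\frac d{d+g}-d\theta.\tag{9}
$$

*Moreover, $\Gamma c_B\ge0$ whenever $|\Gamma|\ge\Delta_r$.*

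*Proof.* Assumption 1 gives $\mathbb E[t-Z\mid V,X,W]=\kappa(1-V)$. Hence, for a region $F$,

$$
\mathbb E[t-Z\mid F]=\kappa(1-\pi_F),\qquad\operatorname{Cov}(Z,W\mid F)=\kappa(1-\pi_F)(w_F-\mu_{F,0}).
$$

For type I, this gives $g=\kappa(\pi_A-\pi_B)>0$ and $d+g=\kappa(1-\pi_B)$. For type II, $g=a\ge\kappa\pi_A>0$ and $c_B=0$. In both cases,

$$
c_A=d\,(w_A-\mu_{A,0}),\qquad c_B=(d+g)(w_B-\mu_{B,0}).
$$

These formulas imply $|c_B|\le d+g$ and (9).

The last claim is immediate if $c_B=0$. Otherwise the pair is of type I with $\pi_B>0$, and

$$
\begin{aligned}
c_B&=\kappa\pi_B(1-\pi_B)(\mu_{B,1}-\mu_{B,0}),\\
\Gamma&=(\pi_A-\pi_B)(\mu_{B,1}-\mu_{B,0})+\pi_A(\mu_{A,1}-\mu_{B,1})+(1-\pi_A)\theta .
\end{aligned}
$$

The last two terms of $\Gamma$ have a sum of absolute value at most $\Delta_r$. So if $|\Gamma|\ge\Delta_r$, then $\Gamma$ and $\mu_{B,1}-\mu_{B,0}$ cannot have opposite signs. ∎

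**Lemma 2.** *Let $v,D\ge0$ and $\Gamma\neq0$. Suppose that $\tilde\sigma$ is the sign of $\Gamma$ and that*

$$
|\hat\Gamma-\Gamma|,\ |\hat g-g|\le2v,\qquad|\hat c_A-c_A|,\ |\hat c_B-c_B|\le3v.\tag{10}
$$

*Then the root $\hat d$ of (4) satisfies*

$$
-\frac{d(\Delta_r+D)+20v}{|\Gamma|+D}\le\hat d-d\le\frac{d(\Delta_r-D)_+}{|\Gamma|+D}.
$$

*Proof.* Replacing $W$ by $1-W$ if necessary, assume $\Gamma>0$. Let $H(x)$ and $y$ be the left and right sides of (4). We have $|\hat\Gamma|+2v\in[\Gamma,\Gamma+4v]$, and $x\mapsto x/(x+g')$ is increasing for $g':=\max(\hat g,v)>0$. Therefore $H(0)=0$ and

$$
H(x')-H(x)\ge(\Gamma+D)(x'-x)\qquad\text{for }x'\ge x\ge0.\tag{11}
$$

Since $g>0$, we have $|g'-g|\le2v$. By Lemma 1,

$$
\Big|(\hat c_B)_+\frac d{d+g'}-(c_B)_+\frac d{d+g}\Big|\le|\hat c_B-c_B|+\frac{|c_B|}{d+g}\cdot\frac d{d+g'}\,|g-g'|\le5v.
$$

Now use $d\le1$, the identity $(c_B)_+=c_B+(-c_B)_+$, and (9). They give

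$$
H(d)=c_A+d(D+\theta)+(-c_B)_+\frac d{d+g}+e,\qquad-5v\le e\le9v.\tag{12}
$$

For the upper bound, suppose $\hat d>d$. Then $y>0$, so $y=\hat c_A-8v\le c_A-5v$. By (11) and (12),

$$
(\Gamma+D)(\hat d-d)\le y-H(d)\le d(\Delta_r-D).
$$

For the lower bound, first suppose $\Gamma<\Delta_r$. The claimed lower bound is then at most $-d$, and it follows from $\hat d\ge0$. Now suppose $\Gamma\ge\Delta_r$ and $\hat d<d$. Lemma 1 gives $c_B\ge0$, and we always have $y\ge c_A-11v$. Hence

$$
(\Gamma+D)(d-\hat d)\le H(d)-y\le d(D+\Delta_r)+20v .\qquad∎
$$

Theorem 1 is Lemma 2 with $v=D=0$ and with the population values as estimates. ∎

## Appendix B: Proof of Theorem 2

We define a family of models that is also used in Appendix E. Fix $x_0\in S_0$, $x_1\in S_1$, $\lambda\in(0,1/2]$ and $\gamma\in(0,1/4]$. For

$$a\in[\tfrac12,\tfrac34],\qquad d\in[0,\tfrac1{16}],\qquad\theta\in[-\tfrac12,\gamma],$$

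the model $Q(a,d,\theta)$ is as follows.

- The instance is $x_1$ with probability $\lambda$, and $x_0$ otherwise.
- The noise has $\rho_-=1/4$ and $t=T_{11}=a+d$. Thus $\kappa=a+d-1/4\ge1/4$.
- At $x_0$, we have $Y^j=0$, and $W$ is a fair coin.
- At $x_1$, we have $Y^j=0$ with probability $\alpha=d/\kappa\le4d\le1/4$. The binary variable $W$ has mean $\frac12+\theta$ given $Y^j=0$, and mean $\frac12+\gamma+\frac\alpha{1-\alpha}(\gamma-\theta)$ given $Y^j=1$.
- Every partner is a noise-free label equal to $W$, unless stated otherwise.

The last mean lies in $[1/2,1]$, because $0\le\gamma-\theta\le3/4$ and $\alpha/(1-\alpha)\le1/3$. With $Z=\bar Y^j$, direct calculation gives

$$
\mathbb E[Z\mid x_1]=a,\qquad\mathbb E[W\mid x_1]=\tfrac12+\gamma,\qquad\operatorname{Cov}(Z,W\mid x_1)=d(\gamma-\theta).\tag{13}
$$

These three numbers determine the law of the binary pair $(Z,W)$ at $x_1$. Its law at $x_0$ does not depend on $(a,d,\theta)$. Hence **the observed law depends on $(a,d,\theta)$ only through $a$ and $d(\gamma-\theta)$.** Also $\Gamma_r=\gamma$. We have $\Delta_r=|\theta|$ if $d>0$, and $\Delta_r=0$ if $d=0$.

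*(i)* Take $Q(\frac12,d(1+\Delta/\gamma),0)$ and $Q(\frac12,d,-\Delta)$. Both have covariance $d(\gamma+\Delta)$ in (13), and their values of $t$ differ by $d\Delta/\gamma$.

*(ii)* Let $d=1/32$. In the first model, draw $W$ as in $Q(\frac12,d,0)$ and $W'$ as in $Q(\frac12,d,-\gamma)$, independently given $(X,Y^j)$. Use $s$ copies of each as partners. The copies of $W$ are unbiased.

In the second model, replace $Y^j$ by $Y^j\zeta$, where $\zeta$ is an independent Bernoulli variable with mean $\kappa/(\kappa+d)$. Generate the noisy label from this new clean label with $\rho_-=1/4$ and $T_{11}=\frac12+2d$. In both models,

$$
\mathbb P(Z=1\mid X,W,W')=\tfrac14+\kappa\,\mathbb P_{\rm first}(Y^j=1\mid X,W,W'),
$$

so the observed laws agree. In the second model, the counting bias is $2d$ and $S_0$ is still pure. For $W'$, identity (9) reads $2d\gamma=2d(\gamma-\theta)$, so $\theta=0$. The copies of $W'$ are thus unbiased in the second model, while $t$ has changed by $d$. ∎

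## Appendix C: Proof of Theorem 3

We use two standard inequalities [17]. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. An average of $M$ independent $[0,1]$-valued variables deviates from its mean by more than $\sqrt{z/(2M)}$ with probability at most $2e^{-z}$.

**A good event.** Each of the four counts that define $N$ has mean at least $m/2$. Thus $N\ge m/4$, except with probability $4e^{-m/16}\le\delta/5$. In that case,

$$v\le\eta,\qquad u\le\sqrt{2L/m}.$$

Fix $F\in\{A,B\}$ and one half of the sample. Conditionally on which examples of that half lie in $F$, those examples are independent draws from $\mathbb P(\cdot\mid F)$. Their number is at least $N$. We treat each $F$ separately, so $A$ and $B$ may overlap.

On the first half, all $2R$ averages of the partners are therefore within $u$ of their means, except with probability $4Re^{-L}=\delta/5$. This gives $|\tilde\Gamma_r-\Gamma_r|\le2u$ for every $r$.

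Now condition on the first half, which fixes $\mathcal K$. The second half supplies $2+4K$ averages: those of $Z$, $W_r$ and $ZW_r$ on $A$ and $B$, for $r\in\mathcal K$. All are within $v$ of their means, except with probability $(4+8K)e^{-\ell}\le3\delta/5$. This gives $|\hat a-a|\le v$ and (10) for every $r\in\mathcal K$.

The total failure probability is at most $\delta$. We work on the good event from now on.

**The algorithm stops at Step 4.** Then $\hat t-t=(\hat a-a)-d\in[-\eta-d,\eta]$, which implies (5). By Assumption 3,

$$\min_{r\in\mathcal K}|\tilde\Gamma_r|\ge\gamma-2u.\tag{14}$$

If $m\gamma^2\ge128L$, then $u\le\gamma/8$ and the right side of (14) is at least $6u$. So this case does not occur when (6) is claimed.

**The algorithm reaches Step 5.** For $r\in\mathcal K$, we have $|\tilde\Gamma_r|\ge6u$. Hence $\tilde\sigma_r=\sigma_r$ and $|\Gamma_r|\ge4u$. By (14), we also have $|\Gamma_r|\ge\gamma-4u$. Adding the two inequalities gives $|\Gamma_r|\ge\gamma/2$.

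At least $s+1$ indices in $\mathcal K$ satisfy $\Delta_r\le\Delta$. For each of them, Lemma 2 and $\hat d_r\ge0$ give

$$
-\min\Big\{d,\ \frac{2d(\Delta+D)+40\eta}{\gamma+D}\Big\}\le\hat d_r-d\le\frac{2d(\Delta-D)_+}{\gamma+D}.
$$

An interval that contains $s+1$ of $2s+1$ numbers contains their median. Adding $|\hat a-a|\le\eta$ proves (5) and (6) before truncation at $1$. Truncation preserves both bounds because $t\le1$. ∎

## Appendix D: Proof of Corollary 1

*(a)* Cleanness and Assumption 1 give

$$
0=\mathbb P(E_k,\,Y^j\ne k)=T_{1-k,k}\,\mathbb P(X\in S_k,\,Y^j\ne k).
$$

Since $T_{1-k,k}>0$, both regions are pure. Both pairs are therefore admissible with $\epsilon=0$, and $\mathbb P(S_k)\ge\lambda$. By (5), each diagonal entry has error at most $\eta$. Finally, $\|\hat T-T\|_1=2\sum_k|\hat T_{kk}-T_{kk}|$.

*(b)* The pair $(\mathcal X,E_{1-k})$ is of type II. It has $\Delta_r\le\Delta$, $|\Gamma_r|=G_{r,1-k}$, and impurity $\mathbb P(Y^j\ne k)$. The two impurities sum to one, so summing (7) over the rows gives the bound.

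For the claim about $C$, let $e_{zw}=\mathbb P(\bar Y^j=z,W_r=w)$. In [1], $C$ bounds the partial derivatives of each single-partner estimate, including those in $e_{00}$, $e_{01}$ and $e_{10}$. Move these three variables in the direction $(1,-1,-1)$, with $e_{11}$ determined by normalization. Both marginals stay fixed, and the covariance changes at unit rate. The estimate $a+c_{A,r}/\Gamma_r$ thus changes at rate $1/|\Gamma_r|$ in absolute value, so $3C\ge1/|\Gamma_r|$. ∎

## Appendix E: Proof of Theorem 4

We use the following standard facts [18, Chapter 2]. For probability laws $P,P'$ and any event $F$,

$$
P(F)+P'(F^c)\ge\tfrac12e^{-\mathrm{KL}(P'\|P)},\qquad\mathrm{KL}\le\chi^2,\qquad\mathrm{TV}\le\tfrac12\sqrt{\chi^2}.
$$

**Lemma 3.** *Suppose two models in $\mathcal P$ have the same $\rho_-$, and their values of $T_{11}$ differ by $x$. If their observed laws satisfy $\chi^2(P'\|P)\le\log(1/\delta)/(2n)$, then $\mathfrak R\ge x$.*

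*Proof.* The two matrices are at distance $2x$. So the events $\{\|\hat T-T\|_1<x\}$ and $\{\|\hat T-T'\|_1<x\}$ are disjoint. The Kullback–Leibler divergence between the $n$-sample laws is at most $\frac12\log(1/\delta)$. The two probabilities of an error of at least $x$ therefore sum to at least $\frac12\sqrt\delta>2\delta$. ∎

Put $h=\epsilon/4$. The model $Q(a,d,\theta)$ of Appendix B belongs to $\mathcal P$ whenever $d\le h$ and $|\theta|\le\Delta$.

**Proof of (a).** We apply Lemma 3 three times.

*First term.* Compare $Q(\frac12,0,0)$ with $Q(\frac12+x,0,0)$, where $x=\min\{1/4,\xi/3\}$. Only the mean of $Z$ at $x_1$ changes, so $\chi^2=4\lambda x^2$. Hence $\mathfrak R\ge x$. In these two models the selection is clean and unbiased, as used in Remark 7.

*Second term.* Let $\theta=\min\{\Delta,\gamma\}$. The models $Q(\frac12,h,\theta)$ and $Q(\frac12,h(1-\theta/\gamma),0)$ have the same observed law. Hence $\mathfrak R\ge h\theta/\gamma=h\min\{1,\Delta/\gamma\}$.

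*Third term.* Compare $Q(\frac12,0,0)$ with $Q(\frac12,x,0)$, where $x=\min\{h,\xi/(7\gamma)\}$. By (13), each of the four cell probabilities of $(Z,W)$ at $x_1$ changes by $\pm x\gamma$. Therefore

$$
\chi^2=\frac{4\lambda x^2\gamma^2}{\frac14-\gamma^2}\le\frac{64}3\lambda x^2\gamma^2\le\frac{\log(1/\delta)}{2n},
$$

and $\mathfrak R\ge x$.

The largest of the three bounds is $\gtrsim\psi$. In all these models, every partner has $\Gamma_r=\gamma$.

**Proof of (b).** Run Algorithm 1 for each row with the pair $(S_k,S_{1-k})$, $s=0$, and confidence parameter $\delta/2$. The pairs are admissible because $\epsilon\le1/4$. Now $\ell=\log(40/\delta)$, $L=\ell+\log R$ and $\eta\asymp\xi$.

If $m<16\ell$, then $\psi\gtrsim1$, while the error is at most $4$. So assume $m\ge16\ell$.

If $m\gamma^2\ge128L$, then (8) gives an error $\lesssim\psi$. So does (7) when $\Delta\le\gamma$.

Otherwise $m\gamma^2<128\ell+128\log R\le128\ell+m\gamma^2/2$. Then $\xi/\gamma\gtrsim1$, so $\psi\gtrsim\xi+\epsilon$, and (5) gives an error $\lesssim\psi$. The lower bound is part (a).

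**Proof of (c).** The upper bound follows from (5) with $D=\Delta$, the case $m<16\ell$ being trivial as above. In view of (a), it remains to show $\mathfrak R\ge h$. We use the chi-square method for mixtures [19].

For $d\in\{0,h\}$ and $r\le R$, let $Q_{d,r}$ be the model in which $W_r$ follows $Q(\frac12,d,0)$ and all other partners are independent fair coins. This model belongs to $\mathcal P$. Let $Q_*$ be the law with the same distribution of $(X,Z)$ in which all partners are independent fair coins. By (13), the observed law of $Q_{d,r}$ has density $1+\phi_r$ with respect to $Q_*$, where

$$
\phi_r=\mathbb I[X=x_1]\,(2W_r-1)\big(2\gamma+4d\gamma(2Z-1)\big).
$$

Under $Q_*$, the variables $\phi_r$ are centered and pairwise orthogonal. They satisfy $\mathbb E\phi_r^2=\lambda\gamma^2(4+16d^2)\le5\lambda\gamma^2$.

Let $M_d$ be the average over $r$ of the $n$-sample observed laws of $Q_{d,r}$. Then

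$$
\chi^2(M_d\,\|\,Q_*^{\otimes n})\le\frac{(1+5\lambda\gamma^2)^n-1}R\le\frac{e^{5m\gamma^2}-1}R\le\frac{\sqrt R-1}R\le\frac14 .
$$

Each $M_d$ is thus within total variation $1/4$ of $Q_*^{\otimes n}$, and $\mathrm{TV}(M_0,M_h)\le1/2$.

The transition matrices for $d=0$ and $d=h$ do not depend on $r$, and they are at distance $2h$. Any estimator therefore has error at least $h$ with probability at least $1/4>\delta$ under one of the two mixtures. The same then holds under one of its components, so $\mathfrak R\ge h$. ∎

## Appendix F: Limitations

- The selection rule must be independent of the examples used for counting, and the noise must be class-dependent.
- For type I pairs, $\Delta_r$ also measures bias among the wrong-class examples in a region. If only the selected examples are controlled and the noise is one-sided, our guarantee is Corollary 1(b), which retains a term linear in $\Delta$.
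- The minimax rates are worst-case over the flip rates and the dependence between partners. They are proved for $\epsilon,\gamma\le1/4$, and the thresholds in Theorem 4(b) and (c) differ by a constant factor.
- The numerical constants are not optimized, and we report no experiments.
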